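# On the Dimension Dependence of Regression with Multiplicative Kolmogorov–Arnold Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplicative node of a Kolmogorov–Arnold network (KAN) applies a univariate function to a product of $d$ univariate factors. The known risk bound for such nodes has an exponent free of $d$ and a constant exponential in $d$. We determine the minimax risk, up to constants, jointly in the sample size $n$, the dimension $d$ and the bound $M\ge1$ on the factors. The components have Sobolev smoothness $r$, and the covariates may be dependent. For fixed $M>1$ and $r\ge2$ the risk is of order $\min\{1,(M^d/n)^{2r/(2r+1)}\}$, so an exponential cost is unavoidable. At $M=1$ that cost disappears: as $d$ grows, the risk passes through three regimes and levels off at $(\log d/n)^{(2r-1)/(4r)}$. In this case unpenalized least squares over the spline sieve attains the exact minimax order for every $d\ge\sqrt n$, even with exponentially more coefficients than observations. The reason is that a product of bounded splines is an average of products in which few knot cells matter.

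## 1 Introduction

Smooth regression in $d$ variables has minimax rate $n^{-2r/(2r+d)}$ (Stone 1982). Structure restores the univariate rate $n^{-2r/(2r+1)}$, exactly or up to logarithms. This is known for additive models (Stone 1985), additive models with an unknown link (Horowitz and Mammen 2007) and deeper compositions (Schmidt-Hieber 2020). These results treat $d$ as fixed, and they do not say how large $n$ must be before the rate becomes informative.

KANs (Liu et al. 2024a) build a multivariate function from learned univariate splines, and their second version allows nodes that multiply their inputs (Liu et al. 2024b). Liu, Chatzi and Lai (2025), cited below as LCL, analyse least squares for sums of additive nodes and multiplicative nodes $g(\prod_j\psi_j(x_j))$. With factors bounded by $M$, their risk bound is
$$C_d\,\max\{1,(c_0M)^{2(d-1)}\}\,(\log n/n)^{2r/(2r+1)},$$
where $c_0\ge1$ is a spline stability constant. We ask whether multiplication really brings the curse of dimensionality back through the constant. More precisely, **how does the risk of estimating a multiplicative node depend on the number of its inputs?**

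**Contributions.**

- We determine the minimax risk for all $n$, $d$ and $M\ge1$, with no logarithmic gap (Theorem 1). Polynomially many observations suffice exactly when $M=1+O(\log d/d)$ (Corollary 1).
- We show that at $M=1$ the spline least-squares estimator is minimax optimal for all $d\ge\sqrt n$ (Theorem 2). Its knot number increases with the dimension.
- We compute the metric entropy of products of bounded Sobolev functions, uniformly in $d$ (Proposition 1).
- We show that the minimax risk has no exponential factor under the normalization used by LCL (Corollary 2). We also show that, in high dimension, averages of arbitrarily many nodes are no harder to estimate than one node (Corollary 3).

**Relation to prior rate results.** Multiplicative models in fixed dimension go back at least to Nicoleris and Yatracos (1997). Results for additive and interaction models with $d\gtrsim n$ assume exact or approximate sparsity of the components (Raskutti, Wainwright and Yu 2012; Yuan and Zhou 2016; Bhattacharya, Fan and Mukherjee 2024). A multiplicative node contains interactions of every order, and we assume no sparsity. Ni et al. (2026) prove exponential lower bounds on the size of KANs. Their bounds concern approximation of full Sobolev balls and exclude multiplicative nodes.

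The closest precursor is the recovery of rank-one tensors from noiseless queries in the uniform norm (Bachmayr et al. 2014; Novak and Rudolf 2016; Krieg and Rudolf 2019). That problem has no outer function, and a large derivative bound makes it exponentially hard even at $M=1$. In our problem the derivative bound affects only constants.

Several ideas come from elsewhere. A product of bounded factors is small unless most factors are close to $\pm1$, a fact used by Krieg and Rudolf (2019) and by Gopalan, Kane and Meka (2015). We pass from entropy to risk as in Yang and Barron (1999), and we count sparse vectors as in Schütt (1984). Meinshausen (2013) and Slawski and Hein (2013) showed that one-sided constraints can replace an $\ell^1$ penalty in linear regression. Theorem 2 is a nonlinear counterpart of that effect.

## 2 Setup

The data are $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\sigma\xi,\qquad X\in[0,1]^d,$$
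$\sigma>0$, and $\xi$ is standard normal and independent of $X$. The norm of $L^2(P_X)$ is written $\|\cdot\|$, and $N(\epsilon,\mathcal H,\cdot)$ denotes a covering number.

Fix integers $r,Q\ge1$ and a constant $B>0$. Define
$$\Psi=\{\psi\in W^{r,2}([0,1]):\|\psi\|_\infty\le1,\ \|\psi^{(r)}\|_{L^2}\le B\},\qquad \mathcal T_d=\Big\{\prod_{j=1}^d\psi_j(x_j):\psi_j\in\Psi\Big\},$$
$$\mathcal G_A=\{g\in W^{r,\infty}([-A,A]):\|g^{(i)}\|_\infty\le B\text{ for }0\le i\le r\}.$$

### 2.1 Assumptions

**Assumption 1 (Design).** There are an integer $p\ge1$, constants $0<c_X\le C_X$, and probability measures $\mu_j$ on $[0,1]$ with densities in $[c_X,C_X]$, such that:

(i) $\mathbb E\prod_jh_j(X_j)\le C_X\prod_j\|h_j\|_{L^p(\mu_j)}$ for all bounded $h_j\ge0$;

(ii) $\operatorname{Var}\big(\sum_jh_j(X_j)\big)\ge c_X\sum_j\operatorname{Var}_{\mu_j}(h_j)$ for all bounded $h_j$.

A joint density bounded above and below, as LCL assume, gives this with $p=1$. So do independent covariates with densities in $[c_X,C_X]$. The assumption also covers Gaussian copulas whose correlation matrix has eigenvalues in $[c_X,p]$ (Remark B.1). Some restriction on the design is necessary (Remark B.2).

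**Assumption 2 (Regression function).** For some $M\ge1$, and with $A=M^d$, the function $f_0$ belongs to
$$\mathcal F(d,M)=\Big\{\sum_{q=1}^Qg_q(A\,T_q):g_q\in\mathcal G_A,\ T_q\in\mathcal T_d\Big\}.$$

Since $AT=\prod_j(M\psi_j)$, these are the networks of $Q$ multiplicative nodes with factors in $M\Psi$. Taking $M<1$ would give a subclass of $\mathcal F(d,1)$. The minimax risk under the given design is
$$R_n(d,M)=\inf_{\hat f}\sup_{f_0\in\mathcal F(d,M)}\mathbb E\|\hat f-f_0\|^2 .$$

**The spline sieve.** Fix an order $m\ge\max\{r,2\}$ and a constant $L$. All splines have order $m$, simple knots and $k$ equal cells. Let $\mathcal S_k$ be the set of products $\prod_js_j(x_j)$ of splines on $[0,1]$ with $\|s_j\|_\infty\le1$. Put
$$\mathcal F_k=\Big\{\sum_{q=1}^QG_q(S_q):S_q\in\mathcal S_k,\ G_q\text{ a spline on }[-1,1],\ \|G_q\|_\infty\le L,\ \|G_q'\|_\infty\le L\Big\}.$$
This is the multiplicative sieve of LCL with the inner bound set to one and the outer grid placed on $[-1,1]$. The estimator $\hat f_k$ minimizes $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F_k$. It has of order $dk$ coefficients and does not use $P_X$.

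Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $(r,Q,B,\sigma,p,c_X,C_X,m,L)$. Unless stated otherwise, **they do not depend on $n$, $d$, $k$ or $M$**.

## 3 Main Results

Appendix C contains the proofs. For real $N\ge1$ put $\ell=\log\big(e+dN^{-r/(2r+1)}\big)$ and
$$\rho(N,d)=\min\Big\{1,\ \underbrace{dN^{-\frac{2r}{2r+1}}}_{\rho_1},\ \underbrace{d^{\frac1{4r+1}}(\ell/N)^{\frac{2r}{4r+1}}}_{\rho_2},\ \underbrace{(\ell/N)^{\frac{2r-1}{4r}}}_{\rho_3}\Big\}.$$

**Theorem 1 (Minimax risk).** Under Assumptions 1 and 2, for all $n,d\ge1$ and $M\ge1$,
$$R_n(d,M)\ \asymp\ \min\Big\{1,\ \Big(\frac{M^d}{n}\Big)^{\frac{2r}{2r+1}}+M^{2d}\rho\big(nM^{2d},d\big)\Big\}.$$

The first summand is the cost of the outer functions, whose domain has length $2M^d$. The second is the cost of the product, whose errors are amplified by $M^d$.

**Corollary 1 (The threshold at $M=1$).**

(a) $R_n(d,1)\asymp\rho(n,d)$. As $n\to\infty$, this tends to zero if and only if $\log d=o(n)$.

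(b) For fixed $M>1$, with constants depending on $M$,
$$R_n(d,M)\asymp\begin{cases}\min\{1,(M^d/n)^{2r/(2r+1)}\},&r\ge2,\\ \min\{1,d\,(M^d/n)^{2/3}\},&r=1.\end{cases}$$

(c) Let $M=M_d\ge1$. Every fixed accuracy is attainable with $n$ polynomial in $d$ if and only if $M_d=1+O(\log d/d)$.

**The three regimes at $M=1$.** For $\log d\le n$, part (a) reads as follows.

| Dimension | Order of the risk | Case $r=2$ |
|---|---|---|
| $d\le n^{r/(2r+1)}$ | $d\,n^{-2r/(2r+1)}$ | $d\,n^{-4/5}$ |
| $n^{r/(2r+1)}<d\le(n/\ell)^{(2r+1)/(4r)}$ | $d^{1/(4r+1)}(\ell/n)^{2r/(4r+1)}$ | $d^{1/9}(\ell/n)^{4/9}$ |
| all larger $d$ | $(\ell/n)^{(2r-1)/(4r)}$ | $(\ell/n)^{3/8}$ |

The first row is the cost of $d$ separate univariate problems. Beyond it the factors compete. Each can only dip below one, and the product is negligible if the total area of the dips is large. The hardest functions then have dips at sparse, unknown locations. In the last row only a few coordinates carry a dip, and further coordinates cost only a logarithm. The limiting exponent is below $1/2$ for every $r$.

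**Theorem 2 (Unpenalized least squares).** Let Assumptions 1 and 2 hold with $M=1$, let $n\ge3$, and let $L$ be at least a constant $L_0$. Put $\bar n=n/\log(dn)$ and
$$k_n=\Big\lceil\max\Big\{\bar n^{\frac1{2r+1}},\ \min\big\{(d^2\bar n)^{\frac1{4r+1}},\ \bar n^{\frac1{2r}}\big\}\Big\}\Big\rceil .$$

(a) If $d\ge\sqrt n$, then $\sup_{f_0}\mathbb E\|\hat f_{k_n}-f_0\|^2\asymp R_n(d,1)$.

(b) If $p=1$, then $\sup_{f_0}\mathbb E\|\hat f_{k_n}-f_0\|^2\lesssim R_n(d,1)\log n$ for every $d$.

**Why no penalty is needed.** Counting parameters bounds the stochastic error by $dk\log(dn)/n$, which says nothing once $dk\ge n$. Lemma C.5 gives the alternative bound $\sqrt{k\log(dn)/n}$. Its proof writes each element of $\mathcal S_k$ as an average of products whose factors equal $\pm1$ outside certain marked cells. A product with $\nu$ marked cells has $O(\nu)$ parameters and norm $O(e^{-c\nu/k})$. So only about $k$ of the $dk$ cells matter.

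### 3.1 Metric Entropy

For $0<\epsilon\le1$ define
$$k_\epsilon=\min\big\{(d/\epsilon^2)^{\frac1{2r}},\ \epsilon^{-\frac4{2r-1}}\big\},\qquad H_d(\epsilon)=k_\epsilon\,\frac{\log(1+d\epsilon^2)}{\epsilon^2}.$$

**Proposition 1 (Entropy of bounded products).** Under Assumption 1,
$$\log N(\epsilon,\mathcal T_d,\|\cdot\|)\lesssim H_d(\epsilon)\qquad\text{for all }0<\epsilon\le1.$$
The reverse inequality holds for all $\epsilon$ below a positive constant.

### 3.2 Normalization and Width

LCL bound the $r$-th derivative of an outer function by $B|\mathcal I|^{-r}$, where its domain $\mathcal I$ contains $[-M^d,M^d]$. This choice places their multiplicative nodes on the favourable side of the threshold.

**Corollary 2 (The scale-free class).** Fix any constants $(M,M_g,L,B)$ in Assumption 3 of LCL, and take every node multiplicative. Under our Assumption 1, the minimax risk over that class is at most $C\rho(n,d)$, with $C$ independent of $n$ and $d$.

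**Corollary 3 (Arbitrary width).** Let $Q=1$, $n\ge3$, $d\ge\sqrt n$ and $L\ge L_0$. The minimax risk over the convex hull of $\mathcal F(d,1)$ is of order $\rho(n,d)$. Least squares over the convex hull of $\mathcal F_{k_n}$ attains it.

## 4 Conclusion

The cost of a multiplicative node is governed by the ratio of the range of its product to the scale on which its outer function varies. If this ratio is exponential in $d$, so is the required sample size. If it is bounded, the required sample size is logarithmic in $d$.

Some questions remain open. Theorem 2 concerns a global minimizer, and we do not claim that it can be computed efficiently. We have analysed least squares only at $M=1$ and with $r$ known. For $d<\sqrt n$ our bound for it assumes $p=1$ and loses a logarithm, although Theorem 1 is sharp there too.

## Appendix A: Background

We use the following standard facts.

**(F1) Entropy** (Birman and Solomjak 1967). For $\epsilon\le1$, $\log N(\epsilon,\Psi,\|\cdot\|_\infty)\lesssim\epsilon^{-1/r}$. Applying this on unit intervals gives $\log N(\epsilon,\mathcal G_A,\|\cdot\|_\infty)\lesssim A\epsilon^{-1/r}$ for $A\ge1$.

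**(F2) Splines** (de Boor 2001; Schumaker 2007). B-splines are nonnegative, sum to one, and are supported on at most $m$ cells. The coefficient of a B-spline in a spline $s$ is at most a constant times the supremum of $|s|$ on the support of that B-spline. There is a quasi-interpolant $\Pi$ with
$$\|\Pi h-h\|_{L^2}\lesssim k^{-r}\|h^{(r)}\|_{L^2},\qquad\|\Pi h-h\|_\infty\lesssim k^{1/2-r}\|h^{(r)}\|_{L^2},$$
and $\|(\Pi h-h)^{(i)}\|_\infty\lesssim k^{i-r}\|h^{(r)}\|_\infty$ for $i=0,1$.

**(F3) Oracle inequality** (Schmidt-Hieber 2020, Lemma 4). Suppose $f_0$ and a class $\mathcal H$ are bounded by a constant. Under any design, least squares over $\mathcal H$ has risk
$$\lesssim\inf_{f\in\mathcal H}\|f-f_0\|^2+\frac{1+\log N(1/n,\mathcal H,\|\cdot\|_\infty)}n .$$

**(F4) Fano's inequality** (Tsybakov 2009, Ch. 2). Suppose a class contains $J\ge4$ functions at mutual distance at least $\Delta$, each with $n\|f\|^2\le\frac14\sigma^2\log J$. Then its minimax risk is $\gtrsim\Delta^2$.

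**(F5) Gilbert–Varshamov bound.** For integers $v\ge2$ and $s\ge1$, the set $\{1,\dots,v\}^s$ contains at least $v^{s/4}$ words, any two of which differ in more than $s/8$ places.

We also use symmetrization, contraction, Bernstein's inequality, the Sudakov–Fernique inequality and Gaussian concentration (Boucheron, Lugosi and Massart 2013).

## Appendix B: Deferred Remarks

**Remark B.1 (Gaussian copulas).** Let $X_j$ have law $\mu_j$ and be an increasing function of $Z_j$. Here $Z\sim\mathcal N(0,\Sigma)$ has unit variances and $c_XI\preceq\Sigma\preceq pI$. Then (i), with constant one, is the Hölder inequality of Chen, Dafnis and Paouris (2015, Theorem 1).

For (ii), expand each $h_j(X_j)$ in normalized Hermite polynomials of $Z_j$, and let $a_l\in\mathbb R^d$ collect the coefficients of degree $l$. The variance of the sum is $\sum_{l\ge1}a_l^\top\Sigma^{\circ l}a_l$, where $\circ$ is the entrywise product. Schur's product theorem gives $\Sigma^{\circ l}-c_XI=(\Sigma-c_XI)\circ\Sigma^{\circ(l-1)}\succeq0$, which proves (ii). See also Guo and Zhang (2022).

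**Remark B.2 (The design cannot be arbitrary).** Let $X$ be uniform on the $d$ coordinate vectors, and let $\psi_j(x)=1-\theta_jx$ with $0\le\theta_j\le\min\{1,B\}$. The product equals $1-\theta_j$ at the $j$-th vector. If $d\ge2n$, at least half of these unrelated values are never observed. The minimax risk is then bounded away from zero, even at $M=1$.

## Appendix C: Proofs

For a function of the $j$-th coordinate, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\mu_j$. They are equivalent to the Lebesgue norms. For $T=\prod_j\psi_j\in\mathcal T_d$ define the *deficits*
$$\lambda_j=1-\|\psi_j\|_2^2\in[0,1],\qquad\Lambda=\sum_j\lambda_j .$$
From its definition, $H_d$ is decreasing and satisfies
$$H_d(\epsilon/2)\le64H_d(\epsilon),\qquad H_d(\epsilon)\ge\epsilon^{-1/r}\log2. \tag{1}$$

### C.1 Five lemmas

Call $\psi_j$ *light* if $|\psi_j|\ge1/2$ everywhere, and *heavy* otherwise. A light factor has constant sign. Replacing $T$ by $-T$ if necessary, we take all light factors positive.

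**Lemma C.1 (Deficits control distance from one).** Heavy factors have $\lambda_j\gtrsim1$, so there are at most $C\Lambda$ of them. Every factor satisfies $\|1-\psi_j\|_1\lesssim\lambda_j$.

*Proof.* Interpolation between $\|\psi_j\|_\infty\le1$ and $\|\psi_j^{(r)}\|_{L^2}\le B$ gives $\|\psi_j'\|_{L^2}\lesssim1$. Hence $|\psi_j(x)-\psi_j(y)|\lesssim|x-y|^{1/2}$. A heavy factor therefore has $|\psi_j|\le3/4$ on an interval of length $\gtrsim1$. This gives $\lambda_j\gtrsim1$ and $\|1-\psi_j\|_1\le2\lesssim\lambda_j$. For a light factor, $0\le1-\psi_j\le1-\psi_j^2$. ∎

A telescoping sum adds the errors of the factors. The next lemma shows that, after one scalar correction, they add in squares.

**Lemma C.2 (Stability of products).** Every $T\in\mathcal T_d$ has $\|T\|\lesssim e^{-\Lambda/(4p)}$. Let $0<\epsilon<1$, and let the bounded functions $e_j$ satisfy
$$\sum_j\|e_j\|_2^2\le\epsilon^2,\qquad\max_j\|e_j\|_\infty\le\epsilon .$$
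The second condition may be omitted if $p=1$. Put
$$\beta_j=\frac{1}{1-\lambda_j/2}\int\psi_j^{2p-1}e_j\,d\mu_j,\qquad\beta=\sum_j\beta_j .$$
Then
$$\Big\|T-e^{-\beta}\prod_j(\psi_j+e_j)\Big\|\lesssim e^{-\Lambda/(4p)}\epsilon .$$

*Proof.* Let $a\in[-1,1]$ and let $w$ be complex with $|w|\le1$. Expanding $(a+w)^p(a+\bar w)^p$ gives
$$|a+w|^{2p}\le a^{2p}+2p\,a^{2p-1}\operatorname{Re}w+4^p|w|^2 .$$
For $p=1$ this holds for all $w$. We have $\int\psi_j^{2p}d\mu_j\le1-\lambda_j/2$ and $1-\lambda_j/2\ge1/2$. So for complex $z$ with $|z|\le1/\epsilon$,
$$\int|\psi_j+ze_j|^{2p}d\mu_j\le(1-\lambda_j/2)\exp\big(2p\beta_j\operatorname{Re}z+2\cdot4^p|z|^2\|e_j\|_2^2\big).$$

Define $F(z)=e^{-\beta z}\prod_j(\psi_j+ze_j)$, an entire function with values in complex $L^2(P_X)$. Assumption 1(i) with $h_j=|\psi_j+ze_j|^2$ gives
$$\|F(z)\|^2\lesssim e^{-\Lambda/(2p)}\qquad(|z|\le1/\epsilon).$$
At $z=0$ this is the first claim. The Schwarz lemma, applied to $F-F(0)$ on this disc, gives $\|F(1)-F(0)\|\le2\epsilon\sup_{|z|\le1/\epsilon}\|F(z)\|$. This is the second claim. ∎

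**Lemma C.3 (Packing).** For $\epsilon$ below a positive constant there are $T_1,\dots,T_J\in\mathcal T_d$ and $\tau\in[0,1]$ with
$$\log J\gtrsim H_d(\epsilon),\qquad\|T_a-T_{a'}\|\gtrsim\epsilon\quad(a\ne a'),\qquad\|T_a-\tau\|_{L^4(P_X)}\lesssim\epsilon .$$

*Proof.* *Step 1 (construction).* For a small constant $\kappa\le1$, set
$$k=4\lceil k_\epsilon\rceil,\quad t=\min\{d,\epsilon^{-2}\},\quad v=\lceil2+d\epsilon^2\rceil,\quad s=\lfloor dk/v\rfloor,\quad b=\kappa\epsilon/\sqrt t .$$
Then $d/t\le v\le4d/t$. Hence $1\le s\le kt$ and $s\asymp kt$.

Divide each coordinate interval into $k$ cells, and list the $dk$ cells coordinate by coordinate. Cut the list into $s$ consecutive groups of $v$ cells, discarding the remainder. A word $\omega$ of the code in (F5) selects one cell from each group. The number $J$ of words satisfies $\log J\gtrsim kt\log v\asymp H_d(\epsilon)$.

Fix a nonzero smooth $\chi\ge0$ supported in $[0,1]$. On cell $i$ of coordinate $j$ put $\chi_{ji}(x)=\alpha_{ji}\chi(kx-i)$, with $\alpha_{ji}\asymp1$ chosen so that $\int\chi_{ji}d\mu_j=1/k$. Let $\phi_j$ be $b$ times the sum of the $\chi_{ji}$ over the selected cells of coordinate $j$. Define $T_\omega=\prod_je^{-\phi_j}$.

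*Step 2 (membership).* One coordinate contains at most $k/v+2$ selected cells. Therefore
$$\|(e^{-\phi_j})^{(r)}\|_{L^2}^2\lesssim b^2k^{2r-1}(k/v+2)\lesssim\kappa^2\big(\epsilon^2k^{2r}/d+\epsilon^4k^{2r-1}\big)\lesssim\kappa^2,$$
by the definition of $k_\epsilon$. Fix $\kappa$ small enough that $T_\omega\in\mathcal T_d$.

*Step 3 (distances).* The number $z_0=\sum_j\int\phi_jd\mu_j=sb/k\le1$ does not depend on $\omega$. Put $\tau=e^{-z_0}$ and $W_\omega=\sum_j\phi_j-z_0$.

We have $\|\phi_j\|_\infty\lesssim\epsilon$ and $\sum_j\|\phi_j\|_2^2\asymp sb^2/k\asymp\epsilon^2$. Apply Assumption 1(i) to $h_j=\exp(\pm(\phi_j-\int\phi_jd\mu_j)/\epsilon)$, for which $\|h_j\|_{L^p(\mu_j)}\le\exp(C\|\phi_j\|_2^2/\epsilon^2)$. This gives $\mathbb Ee^{\pm W_\omega/\epsilon}\lesssim1$, so $\|W_\omega\|_{L^4(P_X)}\lesssim\epsilon$.

Minimizing over the centering constant separately on each cell shows that
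$$\operatorname{Var}_{\mu_j}\Big(\sum_ic_i\chi(kx-i)\Big)\gtrsim\frac1k\sum_ic_i^2 . \tag{2}$$
By Assumption 1(ii) and (F5), distinct words thus satisfy $\|W_\omega-W_{\omega'}\|^2\gtrsim sb^2/k\asymp\epsilon^2$.

Taylor's formula for $e^{-z}$ on $[0,\infty)$ gives $|T_\omega-\tau|\le|W_\omega|$ and $|T_\omega-\tau+\tau W_\omega|\le W_\omega^2/2$. The first inequality gives the $L^4$ bound. The second gives $\|T_\omega-T_{\omega'}\|\ge c\epsilon-C\epsilon^2\gtrsim\epsilon$. ∎

Ordinary spline approximants can overshoot the bound one. Rescaling each of them would shrink the product by a factor exponential in $d$. The next lemma builds approximants that respect the bound and nearly preserve the mean of each factor.

**Lemma C.4 (Approximation by bounded splines).** Let
$$a_k=\min\{(d+k)k^{-2r},\ k^{1/2-r}\},$$
with $d$ in place of $d+k$ if $p=1$. There is a constant $L_0$ such that $\inf_{f\in\mathcal F_k}\|f-f_0\|^2\lesssim a_k$ for all $L\ge L_0$ and $f_0\in\mathcal F(d,1)$.

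*Proof.* It suffices to treat one node $g(T)$. We first find $S\in\mathcal S_k$ and a scalar $\gamma$ with
$$|\gamma|\lesssim1,\qquad\|T-\gamma S\|^2\lesssim a_k. \tag{3}$$
Since $a_k\ge k^{-2r}$, the choice $S=0$ works when $k$ is bounded. By Lemma C.2 it also works when $\Lambda>4pr\log k$. So assume that $k$ is large and $\Lambda\le4pr\log k$.

Put $K=m+\lceil\Lambda\rceil\le k$ and $w=K/k$. We construct splines $s_j$ whose errors $e_j=s_j-\psi_j$ satisfy
$$\|e_j\|_\infty\lesssim w^{r-1/2},\quad\|e_j\|_2\lesssim w^r,\quad\|e_j\|_1\lesssim\lambda_j,\quad\Big|\int e_jd\mu_j\Big|\lesssim\frac{\lambda_j}K . \tag{4}$$
For a heavy factor take $s_j=\Pi\psi_j$. Then (4) follows from (F2) and $\lambda_j\gtrsim1$. Steps 1 and 2 treat a light factor, for which $\phi=1-\psi_j$ takes values in $[0,1/2]$.

*Step 1 (nonnegative polynomials with the correct mass).* Group the cells into consecutive blocks of between $K$ and $2K$ cells. If $U$ is a block or a union of two adjacent blocks, put
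$$\eta_U=w^{r-1/2}\|\phi^{(r)}\|_{L^2(U)},\qquad\zeta_U=w^{-1}\int_U\phi .$$
A Taylor polynomial of degree less than $r$ approximates $\phi$ on $U$ to within $C\eta_U$.

On a block $I$, add a constant to this polynomial to obtain $\pi_I^0$ with $\phi\le\pi_I^0\le\phi+C\eta_I$. Choose $\theta\in[0,1]$ so that $\pi_I=\theta\pi_I^0$ has the same $\mu_j$-integral over $I$ as $\phi$.

For polynomials of bounded degree, the supremum and the mean of the absolute value over $I$ are comparable. The polynomial $(1-\theta)\pi_I^0$ is nonnegative on $I$ and has integral $\lesssim w\eta_I$. Hence on $I$,
$$0\le\pi_I\lesssim\zeta_I,\qquad|\pi_I-\phi|\lesssim\eta_I .$$

Let $U=I\cup I'$ be a union of adjacent blocks. Extending a polynomial from either block to $U$ increases its supremum by at most a constant factor. It follows that
$$\Delta_U:=\sup_U|\pi_I-\pi_{I'}|\lesssim\min\{\eta_U,\zeta_U\}.$$
For the bound by $\eta_U$, compare both polynomials with the Taylor polynomial on $U$.

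*Step 2 (gluing).* Each polynomial $\pi_I$ has a B-spline expansion, and the support of a B-spline overlaps at most two blocks. Give each B-spline the largest of its coefficients in the polynomials of those blocks. Call the resulting spline $\tilde\phi$.

Since B-splines are nonnegative, $\tilde\phi\ge\pi_I\ge0$ on each block $I$. Equality $\tilde\phi=\pi_I$ holds except within distance $m/k$ of a boundary between blocks. There the excess is $\lesssim\Delta_U$, by (F2). The total integral of the excess is therefore
$$\lesssim k^{-1}\sum_U\zeta_U\lesssim\lambda_j/K,$$
by Lemma C.1. Also $\max_U\eta_U\lesssim w^{r-1/2}$ and $\sum_Uw\eta_U^2\lesssim w^{2r}$. So $s_j=1-\tilde\phi$ satisfies (4). For large $k$ it also satisfies $|s_j|\le1$, because $0\le\tilde\phi\le1/2+Cw^{1/2}$.

*Step 3 (the product).* By (4) and $\|e_j\|_2^2\le\|e_j\|_1\|e_j\|_\infty$,
$$\sum_j\|e_j\|_2^2\lesssim\min\{dw^{2r},\Lambda w^{r-1/2}\}\le K^{2r}a_k .$$
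If $p>1$ we also have $\|e_j\|_\infty^2\lesssim K^{2r}k^{1-2r}\le K^{2r}a_k$. For large $k$, Lemma C.2 therefore applies with $\epsilon^2=CK^{2r}a_k<1$. It yields
$$\Big\|T-e^{-\beta}\prod_js_j\Big\|^2\lesssim e^{-\Lambda/(2p)}K^{2r}a_k\lesssim a_k .$$

Since $|1-\psi_j^{2p-1}|\le2p(1-\psi_j)$, Lemma C.1 and (4) give $|\beta|\lesssim\Lambda/K+\Lambda w^{1/2}\lesssim1$. Divide each heavy $s_j$ by $\max\{1,\|s_j\|_\infty\}$. The product of these divisors is at most $(1+Ck^{-1/2})^{C\Lambda}\lesssim1$. This proves (3).

*Step 4 (the outer function).* Extend $g$ beyond $\pm1$ by its Taylor polynomials of degree $r-1$. The derivatives of $t\mapsto g(\gamma t)$ of order at most $r$ are bounded by a constant on $[-1,1]$. By (F2), its quasi-interpolant $G$ has error $O(k^{-r})$, and $\|G\|_\infty$ and $\|G'\|_\infty$ are at most a constant $L_0$. Hence
$$\|g(T)-G(S)\|\lesssim\|T-\gamma S\|+k^{-r}\lesssim\sqrt{a_k}.\qquad∎$$

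For a class $\mathcal H$, write $\Gamma(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}n^{-1}\sum_i\xi_ih(X_i)$, where the $X_i$ are the sample points.

**Lemma C.5 (Gaussian complexity of the sieve).** For $n\ge3$,
$$\Gamma(\mathcal F_k)\lesssim\delta:=\sqrt{k\log(dn)/n}.$$

*Proof.* The class is uniformly bounded, so we may assume $\delta\le1/2$. Then $k\le n$.

*Step 1 (reduction to patterns).* A *pattern* is a product $V=\prod_jv_j(x_j)$ in which every cell of every coordinate is of one of two kinds.

- On a *flat* cell, $v_j$ is identically $1$ or identically $-1$. Adjacent flat cells have the same sign.
- On a *marked* cell, $v_j$ is a polynomial of degree less than $m$ with $|v_j|\le1$, and it has a zero in the closed cell.

Let $\mathcal V_\nu$ be the set of patterns with $\nu$ marked cells in total. We claim that $\mathcal S_k$ lies in the convex hull of $\bigcup_\nu\mathcal V_\nu$.

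Take a factor $s_j$ and a cell, and let $\alpha$ be the minimum of $|s_j|$ on the closed cell. If $\alpha=0$, leave $s_j$ unchanged there, so the cell is marked. Otherwise $s_j$ has a constant sign $\varsigma$ on the closed cell. Replace it there by $\varsigma$ with probability $\alpha$, and by $(s_j-\varsigma\alpha)/(1-\alpha)$ with probability $1-\alpha$. These outcomes are flat and marked respectively, and their mean is $s_j$.

Adjacent flat cells have the same sign because $s_j$ is continuous. Making all choices independently gives a random pattern with mean $\prod_js_j$. This proves the claim, so $\Gamma(\mathcal S_k)\le\Gamma(\bigcup_\nu\mathcal V_\nu)$.

*Step 2 (size and number of patterns).* By Markov's inequality for polynomials, $|v_j|\le1/2$ on a fixed fraction of each marked cell. If $v_j$ has $\nu_j$ marked cells, then $\int v_j^{2p}d\mu_j\le1-c\nu_j/k$. Assumption 1(i) gives a constant $c_1>0$ with
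$$\|V\|\lesssim e^{-c_1\nu/k}\qquad(V\in\mathcal V_\nu). \tag{5}$$

There are at most $(dk)^\nu$ choices of marked cells. A coordinate with $\nu_j\ge1$ marks has at most $2\nu_j$ runs of flat cells, and the unmarked coordinates contribute one overall sign. So there are at most $2^{2\nu+1}$ choices of signs. Changing each polynomial by at most $1/(n\nu)$, within its admissible set, changes $V$ by at most $1/n$. Since $\nu\le dn$, the set $\mathcal V_\nu$ contains a sup-norm $1/n$-net of log-cardinality $\lesssim(\nu+1)\log(dn)$.

*Step 3 (union bound).* For a fixed pattern, $\mathbb E|\xi V(X)|^l\le l!\,\|V\|^2$ for all $l\ge2$. By Bernstein's inequality, with probability at least $1-4e^{-t}$, the sample means of $\xi V(X)$ and $|\xi V(X)|$ both lie within
$$C\big(\|V\|\sqrt{t/n}+t/n\big)$$
of their expectations.

Put $\nu_0=\lceil(k/c_1)\log(1/\delta)\rceil$. Apply this bound to the nets for all $\nu\le\nu_0$, with $t=C'(\nu+1)\log(dn)$ and $C'$ large. By (5), outside an event of probability $1/n$ all these deviations are
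$$\lesssim\max_{\nu\ge0}e^{-c_1\nu/k}\sqrt{\frac{(\nu+1)\log(dn)}n}+\frac{(\nu_0+1)\log(dn)}n\lesssim\delta+\delta^2\log\frac1\delta\lesssim\delta .$$

Now let $V\in\mathcal V_\nu$ with $\nu>\nu_0$. Keep $\nu_0$ of its marked cells and set the factors equal to $1$ on all other cells. The resulting $V'\in\mathcal V_{\nu_0}$ satisfies $|V|\le|V'|$. Thus $n^{-1}\sum_i\xi_iV(X_i)$ is at most the sample mean of $|\xi V'(X)|$. That mean has expectation at most $\|V'\|\lesssim\delta$, and its deviation was bounded above.

Passing from the nets to all patterns costs at most $n^{-2}\sum_i|\xi_i|$. By Cauchy–Schwarz, the exceptional event contributes at most $n^{-1/2}\le\delta$ to the expectation. Hence $\Gamma(\mathcal S_k)\lesssim\delta$.

*Step 4 (outer functions).* The admissible outer splines contain a sup-norm $1/n$-net of log-cardinality $\lesssim k\log n$. Condition on the design. For $G$ in the net, let
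$$Z_G=\sup_{S\in\mathcal S_k}n^{-1}\sum_i\xi_iG(S(X_i)).$$
By the Sudakov–Fernique inequality, the mean of $Z_G$ is at most $L$ times the conditional Gaussian complexity of $\mathcal S_k$. Also, $Z_G$ is an $(L/\sqrt n)$-Lipschitz function of $(\xi_i)$. By Gaussian concentration, maximizing over the net adds at most $C\sqrt{k\log n/n}\lesssim\delta$. Average over the design and sum over the $Q$ nodes. ∎

### C.2 Proof of Proposition 1

The lower bound follows from Lemma C.3 and (1).

For the upper bound we may assume, by (1), that $\epsilon$ is small. It suffices to find $\exp(CH_d(\epsilon))$ lines through the origin such that each $T\in\mathcal T_d$ is within $C\epsilon$ of one of them. Indeed, the projection of $T$ on a line has norm at most one, so $O(1/\epsilon)$ points per line suffice. By (1), this extra factor and the constant in the radius can be absorbed.

*Case $d\epsilon^2\le1$.* Replace each factor by an element of a sup-norm $(\epsilon/\sqrt d)$-net of $\Psi$, and apply Lemma C.2. By (F1), the logarithm of the number of lines is $\lesssim d(\sqrt d/\epsilon)^{1/r}\asymp H_d(\epsilon)$.

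*Case $d\epsilon^2>1$.* If $\Lambda>4p\log(1/\epsilon)$, then $\|T\|\lesssim\epsilon$. So we may assume that $b=\lfloor\Lambda\rfloor+1\lesssim\log(1/\epsilon)$. Put $k=\lceil k_\epsilon\rceil$. In this case $k\ge\epsilon^{-2/r}$, so $k^{1/2-r}\le\epsilon$.

On each of $k$ equal cells, project $1-\psi_j$ onto the polynomials of degree less than $r$. By Taylor's formula and Lemma C.1, the error has sup norm $\lesssim k^{1/2-r}$, $L^2$ norm $\lesssim k^{-r}$ and $L^1$ norm $\lesssim\lambda_j$. The squared $L^2$ errors therefore sum to
$$\lesssim\min\{dk^{-2r},\Lambda k^{1/2-r}\}\le b\epsilon^2 .$$

Expand the projections in cellwise Legendre polynomials of sup norm one. The absolute values of the coefficients in coordinate $j$ sum to $\lesssim k\lambda_j$. Round each coefficient toward zero to a multiple of $b\epsilon^2$. The rounding error in coordinate $j$ has sup norm $\lesssim b\epsilon^2$ and $L^1$ norm $\lesssim\lambda_j$. So the squared $L^2$ rounding errors sum to $\lesssim b^2\epsilon^2$.

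Apply Lemma C.2 with $Cb\epsilon<1$ in place of $\epsilon$. It places $T$ within $Cbe^{-\Lambda/(4p)}\epsilon\lesssim\epsilon$ of the line through the product of the rounded factors.

This line is determined by $b$ and by a vector in $\mathbb Z^{dkr}$ of $\ell^1$ norm at most $s=\lceil Ck/\epsilon^2\rceil$. The number of such vectors is at most $\binom{2dkr+s}{s}$. Its logarithm is at most
$$s\log\big(e(1+2dkr/s)\big)\lesssim H_d(\epsilon).$$
The choices of $b$ are absorbed by (1). ∎

### C.3 Proof of Theorem 1

*Step 1 (the critical radius).* We claim that for $N\ge1$ and $a=\rho(N,d)$,
$$H_d(\sqrt a)\gtrsim Na,\qquad\text{and}\qquad H_d(\sqrt a)\lesssim Na\ \text{ if }a<1. \tag{6}$$
Put $u=dN^{-r/(2r+1)}$. Then
$$d\rho_1=u^2,\qquad d\rho_2=u^{\frac{4r+2}{4r+1}}\ell^{\frac{2r}{4r+1}},\qquad d\rho_3\ge u,\qquad d\ge u. \tag{7}$$

If $u\le1$, then $a=\rho_1$ and $da\le1$. Hence $H_d(\sqrt a)\asymp d(d/a)^{1/(2r)}=Na$.

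If $u>1$, then $u\le da\le u^2$, so $\log(1+da)\asymp\ell$. The definitions give
$$\frac{H_d(\sqrt a)}{Na}=\frac{\log(1+da)}{\ell}\min\Big\{(\rho_2/a)^{\frac{4r+1}{2r}},\ (\rho_3/a)^{\frac{4r}{2r-1}}\Big\}.$$
The minimum is at least one. If $a<1$, then $a$ equals one of $\rho_1,\rho_2,\rho_3$. Since $\rho_2\lesssim\rho_1$ by (7), the minimum is then bounded. This proves (6).

In the remaining steps $A=M^d$ and $a=\rho(nA^2,d)$.

*Step 2 (upper bound).* Put $\delta^2=(A/n)^{2r/(2r+1)}+A^2a$. If $\delta\ge1$, use the zero estimator. Otherwise $a<1$. Two nodes satisfy
$$\|g(AT)-\tilde g(A\tilde T)\|\le\|g-\tilde g\|_\infty+BA\|T-\tilde T\| .$$
By (F1), Proposition 1 and (6), the class $\mathcal F(d,M)$ therefore contains a $C\delta$-net of log-cardinality
$$\lesssim A\delta^{-1/r}+H_d(\delta/A)\le n\delta^2+H_d(\sqrt a)\lesssim n\delta^2 .$$
Since $n\delta^2\ge1$, (F3) shows that least squares over this finite net has risk $\lesssim\delta^2$.

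For the lower bounds we use one node and set the other outer functions to zero.

*Step 3 (lower bound from the factors).* Let $\epsilon=\kappa\min\{1/A,\sqrt a\}$ for a small constant $\kappa$, and take the packing of Lemma C.3. Put $f_i=B\sin(A(T_i-\tau))$. These functions lie in $\mathcal F(d,M)$ and satisfy $\|f_i\|\lesssim A\epsilon$.

From $|\sin z-z|\le z^2/2$, the $L^4$ bound of Lemma C.3, and $A\epsilon\le\kappa$,
$$\|f_i-f_{i'}\|\ge cA\epsilon-CA^2\epsilon^2\gtrsim A\epsilon\qquad(i\ne i').$$
By (6) and the monotonicity of $H_d$,
$$n\|f_i\|^2\lesssim\kappa^2nA^2a\lesssim\kappa^2H_d(\epsilon)\lesssim\kappa^2\log J .$$
By (1), $\log J\gtrsim\kappa^{-1/r}$. For small $\kappa$, (F4) gives $R_n(d,M)\gtrsim\min\{1,A^2a\}$.

*Step 4 (lower bound from the outer function).* Let $\theta=\min\{1,B\}$ and $T(x)=\theta x_1\in\mathcal T_d$. For a large constant $C_0$, put
$$k=\big\lceil C_0\max\{A,(nA^{2r})^{1/(2r+1)}\}\big\rceil,\qquad w=A\theta/k\le1 .$$
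With $\chi$ as in Lemma C.3 and $c$ small, the functions
$$g_\omega(t)=cw^r\sum_{i=0}^{k-1}\omega_i\chi(t/w-i),\qquad\omega\in\{0,1\}^k,$$
belong to $\mathcal G_A$.

By (F5), (2) and Assumption 1(ii), at least $2^{k/4}$ of the functions $g_\omega(AT)$ are at mutual distance $\gtrsim w^r$. Each satisfies $n\|g_\omega(AT)\|^2\lesssim nw^{2r}\le kC_0^{-2r-1}$. So (F4) gives
$$R_n(d,M)\gtrsim w^{2r}\asymp\min\{1,(A/n)^{2r/(2r+1)}\}.$$
The larger of the bounds in Steps 3 and 4 matches Step 2. ∎

### C.4 Proof of Theorem 2

Let $f^*\in\mathcal F_k$ be the approximant of Lemma C.4, and let $\|\cdot\|_n$ be the empirical norm. The definition of $\hat f_k$ gives
$$\|\hat f_k-f_0\|_n^2\le\|f^*-f_0\|_n^2+\frac{2\sigma}n\sum_i\xi_i(\hat f_k-f^*)(X_i).$$
The class is uniformly bounded, and Rademacher complexity is at most a constant times Gaussian complexity. Symmetrization and contraction therefore give
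$$\mathbb E\sup_{f\in\mathcal F_k}\big(\|f-f_0\|^2-\|f-f_0\|_n^2\big)\lesssim\Gamma(\mathcal F_k).$$
Taking expectations and using Lemma C.5,
$$\mathbb E\|\hat f_k-f_0\|^2\lesssim a_k+\sqrt{k/\bar n}. \tag{8}$$

Next, cover the inner splines at accuracy $1/(Cdn)$ and the outer splines at accuracy $1/(Cn)$. This shows that $\log N(1/n,\mathcal F_k,\|\cdot\|_\infty)\lesssim dk\log(dn)$. So (F3) also gives
$$\mathbb E\|\hat f_k-f_0\|^2\lesssim a_k+dk/\bar n. \tag{9}$$

Suppose $\bar n\ge1$. In case (a), $k_n\le\lceil\sqrt n\rceil\le d$. In both cases, therefore, $a_k\lesssim\min\{dk^{-2r},k^{1/2-r}\}$ at $k=k_n$.

If $d\le\bar n^{r/(2r+1)}$, then $k_n\asymp\bar n^{1/(2r+1)}$, and we use (9). Otherwise $k_n\asymp\min\{(d^2\bar n)^{1/(4r+1)},\bar n^{1/(2r)}\}$. Then $a_{k_n}\lesssim\sqrt{k_n/\bar n}$, and we use (8). Substitution yields
$$\mathbb E\|\hat f_{k_n}-f_0\|^2\lesssim\min\Big\{1,\ d\bar n^{-\frac{2r}{2r+1}},\ d^{\frac1{4r+1}}\bar n^{-\frac{2r}{4r+1}},\ \bar n^{-\frac{2r-1}{4r}}\Big\}. \tag{10}$$
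For $\bar n<1$, (10) holds because the risk is bounded.

Now take $N=n$ in (7). If $d\ge\sqrt n$, then $u\ge d^{1/(2r+1)}>1$. Hence $\ell\asymp\log(dn)$ and $\rho_2\lesssim\rho_1$. The right side of (10) is then $\lesssim\rho(n,d)\lesssim R_n(d,1)$, which proves (a). If $d<\sqrt n$, then $\log(dn)\asymp\log n$, and the right side is $\lesssim\rho(n,d)\log n$. This proves (b). ∎

### C.5 Proofs of the corollaries

*Corollary 1.* (a) Each of $1,\rho_1,\rho_2,\rho_3$ is at least $n^{-2r/(2r+1)}$, so Theorem 1 reduces to $\rho(n,d)$. If $\log d=o(n)$, then $\rho_3\to0$. If $\log d\ge cn$ along a subsequence, all four terms stay bounded away from zero along it.

(b) Take $N=nA^2$. For fixed $M>1$, the quantity $u\le dM^{-2rd/(2r+1)}$ is bounded. By (7), $\rho\asymp\rho_1$, so
$$A^2\rho(nA^2,d)\asymp dA^{2/(2r+1)}n^{-2r/(2r+1)} .$$
For $r\ge2$ this is $\lesssim(A/n)^{2r/(2r+1)}$. For $r=1$ it equals $d(A/n)^{2/3}$.

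(c) Since $\rho\le\rho_1$, Theorem 1 places $R_n(d,M)$ between constant multiples of $\min\{1,(A/n)^{2r/(2r+1)}\}$ and $d(A/n)^{2r/(2r+1)}$. A polynomial sample size therefore suffices exactly when $A=M_d^d$ is polynomially bounded. ∎

*Corollary 2.* Write a node as $\tilde g(\prod_j\psi_j/M)$, with $\tilde g(t)=g(M^dt)$ on $[-1,1]$. The conditions of LCL give $\|\tilde g\|_\infty\le M_g$ and $\|\tilde g^{(r)}\|_\infty\le B$. Interpolation bounds the intermediate derivatives. Each factor $\psi_j/M$ is bounded by one, and its $r$-th derivative has $L^2$ norm at most $B/M$. So the class lies in $\mathcal F(d,1)$, for a new value of $B$ that does not depend on $d$. Apply Corollary 1(a). ∎

*Corollary 3.* The lower bound is inherited from $\mathcal F(d,1)$. Taking convex hulls preserves the uniform bound and the Gaussian complexity. By the triangle inequality it also preserves the bound of Lemma C.4. So (8) remains valid, and for $d\ge\sqrt n$ the proof of Theorem 2 uses only (8). ∎
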